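# Moving Safe Sets and Sharp Arrival Deadlines for Communication-Free Multi-agent Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contingency MPC with disjoint safe sets prevents collisions without communication, but does not say whether or when an agent arrives. This paper determines, up to constant factors, which arrival deadlines can be promised to nonlinear agents that travel between the points of a lattice. The scheme uses safe sets that move on a public timetable, and its sensing range does not grow with speed. After a simultaneous start, every agent arrives within a constant factor of the time it would need alone, for any team size. Schemes based on disjoint convex stopping regions can lose a factor polynomial in the team size on the same task. Under plug-and-play operation, a constant factor is impossible for every controller. A nondecreasing slowdown $\sigma(d)$ for trips of length $d$ can be guaranteed, up to a constant, if and only if $\int^\infty \mathrm dx/(x\sigma(x))<\infty$, with a finite speed limit assumed in the plane. The condition is necessary for a central planner that knows the future, and sufficient for deterministic agents that exchange no messages.

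**Keywords:** Decentralized MPC; Contingency MPC; Safe sets; Deadlock freedom; Plug-and-play; Kraft inequality

## 1 Introduction

An agent in a shared workspace needs two promises: that it will not be hit, and that it will arrive in reasonable time. Studt and Schildbach [1] obtain the first for nonlinear agents that exchange no messages. Each agent keeps a stopping maneuver inside its own safe set, and a *freeze-or-shift* (FoS) rule keeps these sets disjoint. As they point out, deadlocks remain possible. The present paper asks for a strong form of the second promise: a deadline that depends only on the length of the agent's own trip.

### 1.1 Literature overview

*Safety with limited information*

Contingency MPC [17] is applied to communication-free collision avoidance in [1,3]. The follow-up [2] allows finite sensing, with a range of at least twice the largest safe-set radius. R3R [4] similarly ties the planning radius to a communication radius. These schemes do not guarantee arrival. Boldrer et al. [5] give conditions for asymptotic convergence to goal regions without communication.

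*Travel times in coordinated motion*

The closest upper bound is due to Demaine et al. [6]. A central planner can move separated, speed-limited robots to their goals in time proportional to the *longest* trip. Their separation requirement is much milder than the one used here, but their robots have no inertia. Čáp et al. [7] guarantee completion of trips released online, using communicated trajectories. Andrews et al. [8] bound individual packet delays when the paths and rates are given and fit the network capacities.

Sharma et al. [9] bound transfer times for vehicles with speed-dependent exclusion regions. Spieser et al. [10] obtain shorter times with communication and a less conservative conflict model. Theorem 4 below adapts the area argument of [9].

*Scheduled slots and routing networks*

Vehicles that follow prescheduled virtual slots appear in rhythmic control [11], where a central system assigns the slots. The construction below also uses four classical tools:

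- bitonic sorting with interleaved coordinates [12,13];
- permutation routing by one destination bit at a time [14];
- disjoint periodic schedules whose periods are powers of two [15];
- load balancing by dealing out ranked items [16].

### 1.2 Contributions

- **C1** An FoS rule for moving safe sets, with recursive feasibility and continuous-time collision avoidance. The only observation of other agents is a local occupancy test (Theorem 1).
- **C2** After a simultaneous start, *each* agent arrives within a constant factor of its own minimum time. The constant is independent of the team size and of the other trips (Theorem 2).
- **C3** The main result: the deadlines attainable under plug-and-play (PnP) operation are characterized, up to constants, by a Kraft-type inequality. The optimal worst-case slowdown is logarithmic in the largest trip length (Theorem 3, Corollary 1).
- **C4** Disjoint convex stopping regions, as used in [1], cannot achieve C2 uniformly in the speed limit, even under central control (Theorem 4).

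## 2 Preliminaries and problem statement

### 2.1 Notation

The workspace is $\mathbb R^n$, $n\ge2$, with unit vectors $e_1,\dots,e_n$. Closed balls are written $\mathbb B(c,R)$, and $\omega_n$ is the volume of the unit ball. Time $t$ is continuous. Decisions are taken at multiples of the sampling time $T_s$, and $t^+:=t+T_s$.

The letter $C$ denotes constants that depend only on $n$ and on $\lambda$ from Assumption 2. Its value may change between occurrences.

### 2.2 Agent dynamics and constraints

Agent $i$ obeys
$$x_i(t^+)=f_i(x_i(t),u_i(t)),\qquad x_i(t)\in\mathcal X_i,\quad u_i(t)\in\mathcal U_i. \tag{1}$$
Its body is $\mathbb B(p_i(t),r)$ with $r>0$. A motion is *collision-free* if the bodies are disjoint at all real times.

**Assumption 1 (Inertia).** There are $a\in(0,\infty)$ and $v\in(0,\infty]$ such that every solution of (1) determines a $C^1$ position curve with $\|\dot p_i\|\le v$ and $a$-Lipschitz velocity. The state determines position and velocity. For every $p$ there is an admissible equilibrium $\bar x_i(p)$ in which the agent is *at rest* at $p$.

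A rest-to-rest transfer over distance $d$ therefore takes at least
$$\theta(d):=\max\{\sqrt{d/a},\ d/v\}.$$
This function satisfies
$$\sqrt s\,\theta(d)\le\theta(sd)\le s\,\theta(d),\qquad s\ge1. \tag{2}$$

**Assumption 2 (Axis maneuvers).** There are $R\ge r$, $h>2R$ and $\lambda\ge1$ with the following property. For each integer $\ell\ge1$ there are a duration $N_\ell T_s\le\lambda\theta(\ell h)$ and a continuous profile $\varphi_\ell:[0,N_\ell T_s]\to[0,\ell h]$ from $0$ to $\ell h$. For all $p\in h\mathbb Z^n$ and $e\in\{\pm e_j\}$, every agent can be steered from $\bar x_i(p)$ to $\bar x_i(p+\ell he)$ in $N_\ell$ steps, with its body inside $\mathbb B(p+\varphi_\ell(t)e,R)$ throughout.

Section 7 verifies both assumptions for the model simulated in [1].

### 2.3 Trips and arrival objective

Let $K:=3n+8$, and let $\Delta\ge Kh$ be a multiple of $h$. The points of $\Delta\mathbb Z^n$ are called *stations*. Agents start at rest at distinct stations, and any number of stations may be occupied.

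A *trip* from the agent's station $s$ to a station $g\ne s$ is released at a sampling instant. It is *in progress* until the first sampling instant at which the agent is at rest at $g$. Between trips an agent is *idle* and stays at its station.

A trip has *class* $k\in\{0,1,\dots\}$ if $2^{k-1}\Delta<\|g-s\|_\infty\le2^k\Delta$. With $\theta_k:=\theta(2^k\Delta)$, its length $d=\|g-s\|$ satisfies
$$\theta_k/2\le\theta(d)\le\sqrt n\,\theta_k. \tag{3}$$
The minimum time of an agent that is alone lies between $\theta(d)$ and $n\lambda\theta(d)$.

**Definition 1 (Admissible demand).** At all times,

- **(D1)** the trips in progress have distinct origins;
- **(D2)** their destinations and the stations of the idle agents are pairwise distinct.

In a *simultaneous start*, all trips are released at time $0$. This includes every permutation of the occupied stations. In *PnP operation*, releases are arbitrary, idle agents may leave, and new agents may join at empty stations. An agent is idle at the instant it joins.

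**Assumption 3 (Information pattern).** The agents share a clock, a coordinate frame and the design parameters. Each knows its own state and its own trip. It can test whether a ball of radius $R$, centered within distance $\sqrt n\,\Delta$, contains the position of another agent. It receives no other information.

## 3 Moving safe sets

Each *cell* $z\in\mathbb Z^n$ has $K$ *berths* on its diagonal, at the points
$$\Delta z+bh(1,\dots,1),\qquad b=0,\dots,K-1.$$
The index $b$ is the *type* of the berth. Type $0$ is the station. The other types are a *lobby*, a *relay*, five *registers* $\mathsf A,\mathsf B,\mathsf H,\mathsf V,\mathsf W$, *platforms* $1,\dots,n$, and one *belt* for each direction $\pm e_j$.

Every berth holds a *carrier*, a virtual point that exists whether or not an agent follows it. A *row* is a line of cells parallel to an axis. A public *timetable* prescribes two kinds of moves, each starting at a sampling instant.

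- In a **run**, all carriers of one type $b\ne0$ in one row translate along that row by a common multiple of $\Delta$, using the profile of Assumption 2.
- A **gate** $b\to b'$ in a cell offers a path between two of its berths. The path consists of $n$ axis maneuvers that change the coordinates in order. The gate stays open for the duration of this path.

The timetable must satisfy the following conditions.

- **(T1)** At most one gate is open in a cell at a time. While $b\to b'$ is open, no row through that cell has a run of type $b$ or $b'$.
- **(T2)** Concurrent runs of the same type use distinct parallel rows.
- **(T3)** If $n=2$, no run is concurrent with a gate or with a run of another type.

The active safe set of agent $i$ is $S_i^*(t):=\mathbb B(c_i(t),R)$. Its center follows the carrier that the agent occupies, except during a shift.

**Definition 2 (FoS rule).** When a gate $b\to b'$ opens, the occupant of berth $b$ may request it. If it does so and berth $b'$ is empty, its safe set *shifts* along the gate path to the carrier at $b'$. Otherwise the safe set is *frozen* to its present carrier.

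A *tick* is the following piece of timetable. First, the $K(K-1)$ gates open one after another, in all cells in parallel. Then the belts, one after another, run by one cell in their directions, in all rows parallel to that direction. A tick lasts $\delta\le C\theta_0$. Joins take place at the start of a tick.

**Remark 1 (Obstacles).** Every safe-set center has a coordinate in $[0,(K-1)h]$ modulo $\Delta$. The boxes $\Delta z+[(K-\frac12)h,\Delta-\frac h2]^n$ are therefore never entered and may contain obstacles.

## 4 Decentralized contingency MPC formulation

At time $t$, let $t_e$ be the end of the axis maneuver that $c_i$ is performing. If $c_i$ is stationary on $[t,t^+]$, let $t_e:=t^+$. After applying the FoS rule, agent $i$ considers the problem
$$
\begin{aligned}
\min\ & J_i\\
\text{s.t. }& (x_i^{\mathrm c},u_i^{\mathrm c})\text{ satisfies (1)},\quad x_i^{\mathrm c}(t)=x_i(t),\\
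&\mathbb B(p_i^{\mathrm c}(t'),r)\subseteq S_i^*(t')\quad\forall t'\in[t,t_e],\\
&x_i^{\mathrm c}(t_e)=\bar x_i(c_i(t_e)).
\end{aligned}\tag{4}
$$
It applies the first input of any feasible solution. The objective $J_i$ is private and arbitrary. As in [1], it may evaluate a nominal plan that shares the first input.

Beyond $t_e$, the contingency plan is to stay on the carrier, which requires no observation of other agents. The safe set need not contain a stopping maneuver, so its radius does not grow with speed. No Lyapunov constraint is imposed. Progress comes from the requests specified next.

## 5 Routing by FoS updates

All procedures below are padded to fixed public durations. The timetable is thus independent of the demand.

### 5.1 FoS as a comparator

Consider $2^m$ cells, called *sites* and numbered $0,\dots,2^m-1$. A *ferry* for bit $\beta$ takes the occupants of $\mathsf V$ at all sites with a given value of that bit to $\mathsf V$ at the sites with that bit flipped. The receiving registers must be empty. Ferries are constructed in Sections 5.2 and 5.3.

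Let sites $x,y$ differ in one bit. The occupant of $\mathsf W(x)$, if any, shifts to $\mathsf V(x)$, is ferried to $\mathsf V(y)$, and requests $\mathsf W(y)$. If it is frozen, it is ferried back and returns to $\mathsf W(x)$. The occupancy bits of the two $\mathsf W$ registers change by
$$(o_x,o_y)\mapsto(\min\{o_x,o_y\},\max\{o_x,o_y\}).$$
Hence FoS implements a comparator.

Batcher's bitonic network [12] sorts $2^p$ inputs by layers of disjoint comparators. In each layer, all compared pairs differ in exactly one common bit, and bit $\beta<p$ is used by $p-\beta$ layers. Reversing all comparators reverses the output order. The network can therefore *pack* the occupants of $\mathsf W$ to either end of an interval of $2^p$ sites that is *aligned*, meaning that it starts at a multiple of $2^p$.

**Algorithm 1: Route$(m,m')$.** Each participant starts in an $\mathsf A$ register and has a private target site. For $p=m,m-1,\dots,m'+1$, do the following in all aligned intervals of length $2^p$.

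1. Participants whose target has bit $p-1$ equal to $0$ shift to $\mathsf W$, are packed to the low end, and shift to $\mathsf B$.
2. The other participants shift to $\mathsf W$, are packed to the high end, and shift to $\mathsf B$.
3. All participants shift to $\mathsf A$.

### 5.2 Simultaneous start

For a power of two $L\ge2$, the *$L$-tilings* are the $2^n$ tilings of $\mathbb Z^n$ by cubes of side $L$ with offsets in $\{0,L/2\}^n$. Two cells at sup-distance at most $L/2$ share a tile in at least one of them.

Number the cells of a tile by interleaving the bits of their coordinates relative to its corner. Flipping bit $\beta$ is then a displacement by $2^{\lfloor\beta/n\rfloor}$ cells along an axis. A ferry is a single run of all $\mathsf V$ carriers, placed between two ticks.

In the first tick, every agent with a trip shifts to its lobby. Phases $k=0,1,2,\dots$ follow. Phase $k$ treats the $2^{k+1}$-tilings in turn. For each tiling, the waiting agents of class $k$ whose origin and destination share a tile shift to $\mathsf A$. They execute Route$(n(k+1),0)$ toward their destination cells and then shift to the stations.

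### 5.3 Plug-and-play operation

Now all classes must be served concurrently. Ticks $\tau=0,1,\dots$ follow each other without pause. An agent shifts to its lobby in the first tick that starts at or after its release.

*Sharing the carriers*

The design parameters are powers of two $q_k$ with
$$2\le q_k\le4(k+2)^2,\qquad \sum_k1/q_k\le1. \tag{5}$$
Choose pairwise disjoint progressions $P_k=\alpha_k+q_k\mathbb Z$, $0\le\alpha_k<q_k$. To do so, treat the classes in order of nondecreasing $q_k$. When class $k$ is reached, the earlier progressions form a union of residue classes modulo $q_k$ of density less than one, so a residue is free.

Class $k$ *owns*

- the registers and the relay of each cell with $z_1\in P_k$, and these cells are its sites;
- platform $j$ of each cell with $z_j\in P_k$;
- each carrier of belt $\pm e_j$ that starts tick $\tau$ in a cell with $z_j\mp\tau\in P_k$.

A belt carrier keeps its owner as it moves. Each cell is visited by a class-$k$ carrier of each belt once every $q_k$ ticks.

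*Tiles, districts and blocks*

Fix $k$ and write $q=q_k$. Let $k_0$ be an absolute integer constant with $2^{k+k_0}\ge2^{11}(k+2)^{10}$ for all $k\ge0$. Class $k$ uses
$$\text{tiles of side }L=2^{k+k_0},\qquad\text{districts of side }L/q^2,\qquad\text{blocks of side }w=2q^3.$$
Districts and blocks are aligned with the origin. By (5), $2q^5\le L$, so blocks partition districts, and districts partition the tiles of each $L$-tiling.

A block has $w^n/q$ sites. The low bits of a site number enumerate these sites, in the same order in every block. The high bits interleave the coordinates of the block within its tile. Districts are then aligned intervals.

*Local operations*

Only one class-$k$ transfer takes place in a block at a time. Different blocks work in parallel.

A **transfer** moves an agent between two berths of a block using owned belt carriers. The agent rides along axis $1$ to a site of the block. It then corrects coordinates $2,\dots,n$ in turn, and finally corrects coordinate $1$. Between rides it waits in relays, all of which lie at sites of its class. A ride of length zero is omitted or replaced by a gate.

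**Seating** treats the lobbies of a block in turn. A participating agent tries the sites of the block in increasing order until it is seated. In each try it is transferred to $\mathsf V$, requests $\mathsf A$, and is transferred back if frozen. If there are $N\le w^n/q$ participants, they fill the first $N$ sites. Each thus obtains a distinct *rank* in $\{0,\dots,N-1\}$ from its own position. **Unseating** offers one transfer for every pair of a site and a lobby, and each seated agent uses the one that leads to its own lobby.

A **ferry** for a low bit consists of transfers. A high bit requires a displacement $\pm\ell e_j$, where $w$ divides $\ell$. The agents are first transferred to owned platforms, by a bijection from sites to platforms that is the same in every block. They are then displaced as follows, and transferred to $\mathsf V$ by the inverse bijection.

- If $n\ge3$, they use platform $j+1$, with indices taken modulo $n$. Its rows parallel to $e_j$ have constant $z_{j+1}$, so each has at most one owner. All such rows of class $k$ run by $\pm\ell$ cells while the ticks continue. Gates involving these platforms are omitted in the ticks that overlap the run.
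- If $n=2$, they use platform $j$. In a tick with $\tau\equiv0\pmod q$, all of them board belt $\pm e_j$. They alight on platform $j$ after $\ell$ ticks.

The timetables of Sections 5.2 and 5.3 satisfy (T1)–(T3) by construction.

**Algorithm 2: One epoch of class $k$.** Enroll the class-$k$ agents that are in lobbies. For each $L$-tiling, the participants are the undelivered enrolled agents whose origin and destination share a tile. All tiles execute the following steps.

1. **Rank.** A *list* consists of the participants with a given origin block, a given residue modulo $q$ of the first coordinate of the origin cell, and a given destination district. Each block seats and unseats its $q^{2n+1}$ lists in turn. Every agent stores its rank.
2. **Deliver.** For $\gamma=0,\dots,2q-1$, *batch* $\gamma$ consists of the participants with rank $\equiv\gamma\pmod{2q}$.
   - (a) Seat the batch.
   - (b) Run Algorithm 1 in the tile, with $2^{m'}$ the number of sites in a district. Each agent targets the first site of its destination district. Afterwards it shifts to $\mathsf H$.
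   - (c) For $\rho=0,\dots,q-1$, the agents whose destination cell $z$ has $z_1\equiv\rho\pmod q$ shift to $\mathsf A$. They run Algorithm 1 in their district, with $m'=0$ and target $z+(\alpha_k-\rho)e_1$. They are then transferred to their destination stations.

Every class repeats its epochs forever.

**Remark 2 (Purpose of the ranks).** Class $k$ has one site per $q$ stations. Serving each pair of an origin residue and a destination residue separately would take $q^2$ long-distance rounds. The ranks reduce this to $2q$, which is needed to match the lower bound.

## 6 System-theoretic analysis

Assumptions 1–3 are in force, except that the lower bounds place no restriction on information. All proofs are in the Appendix.

**Lemma 1 (Disjointness).** Under (T1)–(T3) and the FoS rule, the active safe sets are pairwise disjoint at all times, whatever the requests.

**Theorem 1 (Recursive feasibility and collision avoidance).** For any timetable satisfying (T1)–(T3), any requests and any objectives, problem (4) is always feasible and the closed loop is collision-free.

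**Theorem 2 (Constant slowdown after a simultaneous start).** Let $n\ge2$ and $v\in(0,\infty]$. For every admissible simultaneous start, the protocol of Section 5.2 completes each trip of length $d$ by time $C\theta(d)$. The agent then remains at its destination.

For the main result, define
$$\kappa:=\begin{cases}1,&n\ge3,\\ \max\{1,\ v/\sqrt{a\Delta}\},&n=2.\end{cases}$$
A *deadline* $T_k\in(0,\infty]$ is met if every trip of class $k$ ends within time $T_k$ of its release.

**Theorem 3 (Kraft inequality for PnP deadlines).** There is a constant $C_1=C_1(n,\lambda)$ such that the following holds for every sequence $(T_k)$.

**(a)** If $\kappa<\infty$ and
$$\sum_{k\ge0}\frac{\theta_k}{T_k}\le\frac1{C_1\kappa},$$
then the protocol of Section 5.3, with suitable $q_k$, meets all deadlines for every team and every admissible demand.

**(b)** If
$$\sum_{k\ge0}\frac{\theta_k}{T_k}>C_2:=2+\frac{96\,\Delta^n}{\omega_nr^n},$$
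then there are a finite team and a fixed sequence of releases for which no collision-free motion meets all deadlines. In this instance every agent travels back and forth between two stations of its own.

**Corollary 1 (Optimal PnP slowdown).** Fix a model with $n\ge3$ or $v<\infty$. The following statements hold both for central control and under Assumption 3.

1. Let $\sigma:[1,\infty)\to[1,\infty)$ be nondecreasing. A travel time $O(\sigma(d/\Delta)\,\theta(d))$ can be guaranteed for all trips and teams if and only if
$$\int_1^\infty\frac{\mathrm dx}{x\,\sigma(x)}<\infty.$$
2. If only classes below $\bar k$ occur, the best ratio of travel time to $\theta(d)$ that can be guaranteed for all trips and teams is $\Theta(\bar k)$.

For example, a slowdown of order $\log^{1+\varepsilon}d$ is attainable for every $\varepsilon>0$. A slowdown of order $\log d$ for all $d$ at once is not.

The last result shows why the safe sets have to move along the contingency plan.

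**Definition 3 (Static certification).** A motion is *statically certified* if, at every sampling instant, there are pairwise disjoint convex sets $S_i$ with the following property. Agent $i$ has an admissible maneuver from its current state to zero velocity whose body lies in $S_i$ at all sampling instants.

When equilibria have zero velocity, this covers [1], and [2] with convex generators.

**Theorem 4 (Cost of static safe sets).** Let $aT_s^2\le\Delta$. Let $M=L^n$ agents start at the stations $\Delta\{0,\dots,L-1\}^n$, with destinations at distance at least $d=L\Delta/2$. In every statically certified motion, the time until half of the agents have arrived is at least
$$c\,\frac{d}{\sqrt{a\Delta}}\ \ge\ \frac c{\sqrt2}\,\min\Big\{M^{1/(2n)},\frac v{\sqrt{a\Delta}}\Big\}\,\theta(d),$$
where $c>0$ depends only on $n$ and $\Delta/r$.

## 7 Example

The model simulated in [1] is a planar double integrator whose net acceleration $u-c_d\|\dot p\|\dot p$ is held constant over each sampling interval. The constraints are $\|u\|\le u_{\max}$ and $\|\dot p\|\le v$.

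Suppose that $a_0:=u_{\max}-c_dv^2>0$. Assumption 1 holds with $a=u_{\max}+c_dv^2$, and every net acceleration of norm at most $a_0$ is available. To cover a distance $d$, let
$$N=\big\lceil\max\{\sqrt{d/a_0},\,d/v\}/T_s\big\rceil.$$
Accelerate at rate $d/(NT_s)^2$ for $N$ steps, and brake at the same rate for $N$ steps. This proves Assumption 2 with
$$R=r,\qquad\lambda=2\sqrt{a/a_0}+2T_s/\theta(h).$$
The data of [1] and $h=0.5\,$m give $\lambda<4.2$ and allow $\Delta=7\,$m.

Without drag, $\lambda=2+2T_s\sqrt{a/h}$ works for every $v\le\infty$. Take $v=\infty$ and $aT_s^2\le\Delta$, and let the two halves of a square team exchange places by translation. One agent alone needs time $\Theta(M^{1/4})$. Theorem 2 moves the whole team in time $O(M^{1/4})$. Every statically certified scheme needs $\Omega(M^{1/2})$.

## 8 Conclusions and outlook

With moving safe sets, a local occupancy test suffices for individual travel times of optimal order after a simultaneous start. When trips are released continually, different length scales compete for the same space, and a Kraft inequality describes the possible compromises. For a fixed model with $\kappa<\infty$, communication and foresight improve these worst-case deadlines by at most a constant factor.

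The results concern orders of growth, and the constants are far too large for direct use. The construction needs lattice stations, free corridors, a common clock, and agents that keep tracking their carriers. The deadlines also require all agents to follow the protocol. It remains open whether the factor $\kappa$ is necessary in the plane, where fast and slow streams must cross.

## Appendix

### A. Auxiliary routing lemmas

**Lemma 2 (Algorithm 1).** Suppose that the registers $\mathsf B,\mathsf V,\mathsf W$ are initially empty and that only participants occupy $\mathsf A$. Suppose that each aligned interval of $2^{m'}$ sites contains the targets of at most $2^{m'}$ participants. Then Route$(m,m')$ brings each participant to an $\mathsf A$ register in the interval of this length that contains its target.

If ferries for bit $\beta$ take at most $F\,2^{-(m-\beta)/(2n)}+G$, where $G\ge\delta$, then the duration is at most $C(F+m^3G)$.

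*Proof.* The claim is that before round $p$, each participant is in the aligned interval of length $2^p$ that contains its target. This holds for $p=m$. If $p>m'$, each half of such an interval contains the targets of at most $2^{p-1}$ participants. Packing therefore places each participant in the correct half. The two packed groups occupy different halves, so the shifts to $\mathsf B$ and back to $\mathsf A$ succeed. The claim follows for $p-1$.

A comparator layer needs at most four ferries and six ticks, since its two orientations can be treated in turn. Bit $\beta$ occurs in at most $2(m-\beta)^2$ layers in total, and each round has five further ticks. The bound follows from $\sum_{u\ge1}u^22^{-u/(2n)}<\infty$. ∎

In a cube of side $L'$ with $2^m$ sites, an interleaved bit $\beta$ corresponds to a displacement of $\ell_\beta=L'2^{-\lceil(m-\beta)/n\rceil}$ cells. By (2),
$$\theta(\ell_\beta\Delta)\le2^{-(m-\beta)/(2n)}\,\theta(L'\Delta). \tag{A.1}$$

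**Lemma 3 (Capacities in Algorithm 2).** Every list fits into the sites of its block. For each batch, the members from any block fit into the sites of that block, and the members bound for any district fit into the sites of that district.

*Proof.* The enrolled trips are all in progress when the epoch starts. Their origins are therefore distinct, and so are their destinations. A block has $w^n/q$ cells with a given residue of the first coordinate, which proves the first claim.

A list of size $N$ contributes at most $N/(2q)+1$ agents to a batch. Since $n\ge2$ and $w=2q^3$,
$$q^{2n+1}\le w^n/(2q). \tag{A.2}$$
A block has $q^{2n+1}$ lists, of total size at most $w^n$. It contributes at most $w^n/(2q)+q^{2n+1}\le w^n/q$ agents.

A district has $D=(L/q^2)^n$ cells and $D/q$ sites. The lists bound for it have total size at most $D$. By (A.2), their number is
$$q(L/w)^n=Dq^{2n+1}/w^n\le D/(2q).$$
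Together they contribute at most $D/q$ agents. ∎

### B. Proof of Lemma 1

Say that a coordinate has *type* $b$ if it equals $bh$ modulo $\Delta$. Coordinates of different types differ by at least $h$.

A resting carrier has $n$ coordinates of its own type, and a running carrier has at least $n-1$. A center on the gate path $b\to b'$ of cell $z$ has at least $n-1$ coordinates of type $b$ or $b'$. It lies in the box $Q_z:=\Delta z+[0,(K-1)h]^n$. Each of the following pairs is at least $h$ apart.

**Case 1: two carriers of different types.** By (T3), one of them rests or $n\ge3$. In either case there is a coordinate in which each has its own type.

**Case 2: two carriers of the same type.** If both rest, or both take part in the same run, they are at least $\Delta$ apart. Otherwise one runs, and by (T2) the other rests outside that row or runs in a different parallel row. A transverse coordinate then differs by at least $\Delta$.

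**Case 3: two shifting centers.** By (T1) they lie in different boxes $Q_z$, and these boxes are at least $h$ apart.

**Case 4: a center shifting along $b\to b'$ in cell $z$, and a carrier other than the two joined by this gate.** If the carrier's type is not $b$ or $b'$, the argument of Case 1 applies. Otherwise, by (T1), it rests in another cell or runs in a row that misses $z$. It is then at least $h$ from $Q_z$.

Since $h>2R$, the test of Assumption 3 correctly decides whether the target berth of an opening gate is occupied. No second agent can enter either berth while the gate is open, by (T1) and because joins occur only at the start of a tick. By induction, no two agents share a carrier, and the two carriers joined by a shift hold no other agent. Any two active centers are therefore at least $h>2R$ apart. ∎

### C. Proof of Theorem 1

An agent is initially at rest at the center of its safe set. Whenever it is at rest there and no maneuver is under way, (4) is feasible. The equilibrium is a solution if the center stays in place, and Assumption 2 provides one if a maneuver starts.

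During a maneuver, $t_e$ and the path of $c_i$ up to $t_e$ are fixed. The tail of the previous solution thus remains feasible. At $t_e$ the terminal constraint puts the agent at rest at the center again.

By induction, (4) is always feasible and each body stays in its safe set. Lemma 1 excludes collisions. ∎

### D. Proof of Theorem 2

After the first tick, all destination stations are empty, by (D2). In every call of Algorithm 1 the targets are distinct. By Lemma 2, all participants reach their destination cells. They enter the stations and leave the registers empty. Every trip of class $k$ participates for one of the tilings of phase $k$. Station carriers never run, so delivered agents stay in place.

By Assumption 2 and (A.1), Lemma 2 applies in phase $k$ with $F=\lambda\theta_{k+1}$, $G=\delta$ and $m=n(k+1)$. Since $\theta_k\ge2^{k/2}\theta_0$, the phase lasts at most
$$C\big(\theta_k+(k+1)^3\theta_0\big)\le C\theta_k.$$
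By (2) and (3), a trip of class $k$ and length $d$ ends by time
$$\delta+C\sum_{j\le k}\theta_j\le C\theta_k\sum_{u\ge0}2^{-u/2}\le C\theta(d).\qquad∎$$

### E. Proof of Theorem 3(a)

**Lobbies and stations.** A lobby is entered only by an agent whose current trip starts in that cell. By (D1), it is empty whenever that agent requests it.

Consider a trip to $g$ released at time $t_0$. By (D2), no other agent joins at $g$ or completes a trip there while this trip is in progress. An agent that occupies $g$ at $t_0$ is not idle, so it leaves no later than the tick in which the traveler enters its own lobby. Thus $g$ is empty at delivery.

**Correctness of an epoch.** Apart from its own origin station, lobby and destination station, an agent uses only carriers owned by its class. Different classes therefore do not interfere. In particular, the gates omitted during a platform run involve only platforms of the running class.

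Within a class, transfers stay inside their blocks, and each block has one transfer at a time. Hence the required relays and belt carriers are empty. No transfer of the class overlaps the long displacement of one of its ferries. For $n=2$, all passengers of that displacement leave their platforms in the same tick. Since $q$ divides $\ell$, they alight on owned, empty platforms. All ferries thus work as specified.

By Lemma 3, every seating succeeds, and Lemma 2 applies in step 2(b). In step 2(c), the map $z\mapsto z+(\alpha_k-\rho)e_1$ is injective and sends each relevant destination cell to a site in the same block. Lemma 2 applies again. Each batch is delivered and leaves the registers empty. Since $L/2\ge2^k$, every enrolled agent participates for some tiling.

**Duration of an epoch.** Write $\Pi$ for any duration bounded by $C(k+2)^C\theta_0$. By (5), the quantities $q$, $w^n$ and $m\le n(k+k_0)$ are polynomially bounded in $k+2$. Multiplying $\Pi$ by any of them gives another such duration.

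A transfer has $n+1$ rides, each taking at most $q+w+1$ ticks including the wait. Hence transfers, seatings, low-bit ferries and all of step 1 take time $\Pi$.

A ferry over $\ell$ cells takes at most $C\kappa\theta(\ell\Delta)+\Pi$. For $n\ge3$ this follows from Assumption 2. For $n=2$ it follows from
$$\ell\delta\le C\ell\,\theta(\Delta)=C\kappa\,\ell\Delta/v\le C\kappa\,\theta(\ell\Delta).$$

By Lemma 2 and (A.1), step 2(b) takes at most $C\kappa\theta(L\Delta)+\Pi$. The $q$ rounds of step 2(c) together take at most
$$Cq\kappa\,\theta(L\Delta/q^2)+\Pi\le C\kappa\,\theta(L\Delta)+\Pi,$$
by (2). There are $2^n$ tilings, each with $2q$ batches. Moreover, $\theta(L\Delta)\le2^{k_0}\theta_k$ and $\Pi\le C2^{k/2}\theta_0\le C\theta_k$. An epoch therefore lasts at most $C\kappa q_k\theta_k$.

A trip ends within two ticks and two epochs of its release. Its duration is thus at most $C'\kappa q_k\theta_k$, for some $C'=C'(n,\lambda)$.

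**Choice of the shares.** Put $C_1:=4C'$ and $\sigma_k:=T_k/(C_1\kappa\theta_k)$. The hypothesis gives $\sum_k1/\sigma_k\le1$. Let $q_k$ be the least power of two that is at least $2\min\{\sigma_k,(k+2)^2\}$. Then
$$\sum_k\frac1{q_k}\le\frac12\Big(1+\sum_{k\ge0}\frac1{(k+2)^2}\Big)<1,$$
and (5) holds. Since $q_k\le4\sigma_k$, each trip of class $k$ takes at most $T_k$. ∎

### F. Proof of Theorem 3(b)

The instance forces trips of all scales through a common set of thin slabs. An agent could shorten its stay in a single slab by taking a run-up. The slabs are arranged as a Cantor set of dimension $1/2$, so that a run-up crosses enough further slabs to cancel this gain.

**Reductions.** Use units with $\Delta=1$, so that $2r\le1$. Round the finite deadlines down to multiples of $T_s$. This does not change feasibility and does not decrease the sum. If $T_k<\theta_k$ for some $k$, a single trip of length $2^k$ along an axis proves the claim.

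Otherwise classes $0$ and $1$ contribute at most $2$ to the sum. Hence some finite set of classes $k\ge2$, with equal parity and finite deadlines, contributes more than $48/(\omega_nr^n)$. Write these classes as $2^k=\ell_j:=\ell_04^j$, where $\ell_0\in\{1,2\}$ and $j$ ranges over a finite set $\mathcal J$ of positive integers. Denote their deadlines by $\hat T_j$. Then
$$\Sigma:=\sum_{j\in\mathcal J}\frac{\theta(\ell_j)}{\hat T_j}>\frac{48}{\omega_nr^n}. \tag{F.1}$$
Let $T:=\max_j\hat T_j$, and choose $J\ge\max\mathcal J$ with $aT\le2\sqrt{a\ell_J}$.

**The instance.** The only interval of level $J$ is $[0,\ell_J)$. The intervals of level $j-1$ are the two middle quarters of the intervals of level $j$. Let $E$ be the union of the $2^J$ intervals of level $0$. There are $2^{J-j}$ intervals $I$ of level $j$, and each satisfies
$$|E\cap I|=\ell_02^j.$$

Let $N$ be a large integer. For every $j\in\mathcal J$, every interval $I$ of level $j$, every integer $x$ in the first quarter of $I$, and every $y\in\{1,\dots,N\}^{n-1}$, create one agent. It travels back and forth between
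$$(x,y)\quad\text{and}\quad(x+3\ell_j/4,\ y),$$
with releases at the multiples of $\hat T_j$. These trips have the class given by $2^k=\ell_j$.

The outer quarters of all intervals of positive level are pairwise disjoint, so no station is shared. Suppose that a collision-free motion meets all deadlines. The demand is then admissible.

**Time spent in the slabs.** Put $\nu_j:=\ell_j/\theta(\ell_j)=\min\{\sqrt{a\ell_j},v\}$. Consider one trip belonging to an interval $I$ of level $j$, and let $\xi(t)$ be the agent's first coordinate. The claim is that, during this trip,
$$\big|\{t:\xi(t)\in E\}\big|\ \ge\ \frac{\ell_02^j}{6\nu_j}. \tag{F.2}$$
Let $\mu$ be the maximum of $|\dot\xi|$ over the times of the trip at which $\xi$ lies in the closure of $I$.

*Case 1: $\mu<2\sqrt{a\ell_j}$.* Then $\mu\le2\nu_j$. The trip sweeps the middle half of $I$, which contains $E\cap I$. It therefore spends at least $|E\cap I|/\mu$ in $E$, and (F.2) follows.

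*Case 2: $\mu\ge2\sqrt{a\ell_j}$.* Since $v\ge\mu$, here $\nu_j=\sqrt{a\ell_j}$. Choose $j'\ge j$ with
$$2\sqrt{a\ell_{j'}}\le\mu<4\sqrt{a\ell_{j'}}.$$
The trip starts at rest, so $\mu\le aT$ and hence $j'\le J$.

Let $t_*$ attain the maximum. For $|t-t_*|\le\mu/(2a)$, the velocity $\dot\xi$ keeps its sign and $\mu/2\le|\dot\xi|\le3\mu/2$. This time window lies within the trip, because the trip begins and ends at rest.

On each side of $t_*$, the coordinate $\xi$ moves by at least $\mu^2/(4a)\ge\ell_{j'}$. It thus sweeps the entire interval of level $j'$ that contains $I$. The time spent in $E$ is at least
$$\frac{\ell_02^{j'}}{3\mu/2}\ge\frac{\ell_02^{j'}}{6\sqrt{a\ell_{j'}}}=\frac{\ell_02^j}{6\sqrt{a\ell_j}}.$$
This proves (F.2).

**Volume count.** There are $2^{J-j}(\ell_j/4)N^{n-1}$ agents of level $j$, and each completes one trip per period $\hat T_j$. By (F.2), the long-run average number of agents with $\xi\in E$ has lower limit at least
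$$\sum_{j\in\mathcal J}2^{J-j}\,\frac{\ell_j}4\,N^{n-1}\,\frac{\ell_02^j}{6\nu_j\hat T_j}=\frac{2^J\ell_0N^{n-1}}{24}\,\Sigma.$$

Every agent stays within distance $aT^2$ of one of its two stations. The bodies of the agents with $\xi\in E$ are disjoint, and lie in a set of volume at most
$$2^J(\ell_0+2r)(N+2aT^2+2r)^{n-1}\le2^{J+1}\ell_0\,(N+2aT^2+1)^{n-1}.$$
Each body has volume $\omega_nr^n$. Consequently,
$$\Sigma\le\frac{48}{\omega_nr^n}\Big(1+\frac{2aT^2+1}N\Big)^{n-1}.$$
For large $N$ this contradicts (F.1). ∎

### G. Proof of Corollary 1

By monotonicity, the integral converges if and only if $\sum_k1/\sigma(2^k)$ does.

If it converges, Theorem 3(a) applies to $T_k=A\,\sigma(\max\{1,2^{k-1}\})\,\theta_k$ for a sufficiently large $A$. By (3), $T_k\le2A\,\sigma(d/\Delta)\theta(d)$ for every trip of class $k$.

Conversely, a guarantee $A\,\sigma(d/\Delta)\theta(d)$ implies the deadlines $T_k=A\sqrt n\,\sigma(\sqrt n\,2^k)\,\theta_k$. Theorem 3(b) then forces $\sum_k1/\sigma(\sqrt n\,2^k)<\infty$, so the integral converges.

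For the second statement, set $T_k=\infty$ for $k\ge\bar k$. Theorem 3(a) allows $T_k=C_1\kappa\bar k\,\theta_k$ for $k<\bar k$. By (3) and Theorem 3(b), any guaranteed ratio is at least $\bar k/(\sqrt n\,C_2)$. ∎

### H. Proof of Theorem 4

Use units with $\Delta=a=1$, so that $T_s\le1$ and $2r\le1$. Call an agent *young* while the length of its path so far is less than $d$. A young agent is within distance $d$ of its start, and its speed $s$ satisfies $s^2\le2d$.

Fix a sampling instant and a young agent with $s\ge1$. Its stopping maneuver lasts at least $s$, so it includes a sampling instant at an elapsed time $t'\in[s/2,s]$. The displacement at that instant is at least $st'-t'^2/2\ge3s^2/8$.

By convexity, $S_i$ contains a cylinder of radius $r$ and length $3s^2/8\le d$ that starts at the agent's position. These cylinders are pairwise disjoint and lie in a cube of side $L-1+4d+2r\le3L$. Therefore
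$$\sum_{i\text{ young},\ s_i\ge1}s_i^2\le C_3M,\qquad C_3:=\frac{8\cdot3^{n-1}}{\omega_{n-1}r^{n-1}}.$$
The speeds of all young agents thus sum to at most $(1+C_3)M$.

Within one sampling interval, each speed grows by at most $1$. Hence
$$\sum_i\min\{d,\ \text{path length of agent }i\}$$
grows by at most $(2+C_3)MT_s$ per step. It is at least $Md/2$ once half of the agents have arrived. This takes time at least $d/(4+2C_3)$.

Restoring units gives the first bound. The second follows from the definition of $\theta$ and $d=M^{1/n}\Delta/2$. ∎
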